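\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\To{\Rightarrow}
\def\Tm{\mathit{Tm}}
\def\Fm{\mathit{Fm}}
\def\Jref{{\sf J}_{\mathit{ref}}}
\def\T{{\sf T}}
\def\QK{{\sf Q}_K}
\def\GK{{\sf G}_K}
\def\LQ{L^{\forall}}
\def\New{\mathit{New}}
\def\Coh{\mathit{Coh}}
\def\Real{\mathit{Real}}
\def\Sub{\mathit{Sub}}
\def\mA{\mathfrak{A}}
\def\mB{\mathfrak{B}}
\def\just{\!:\!}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}

\def\proof{\par\smallskip\noindent {\it Proof. }}
\def\qed{\hfill$\lhd$\par\medskip}

\title{On quantifiers and the zero-one law for basic justification models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
V.~Krupski axiomatized sharp injective justification models by replacing the existential
quantifier in the definition of sharpness with a reference construction. We ask whether
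references can replace all quantifiers. We allow quantifiers over justifications and
formulas, placed outside justification assertions, and consider the eight classes of basic
models defined by any combination of sharpness, injectivity and factivity. In each class
validity is $\Pi^1_1$-complete, but every sentence or its negation holds in almost all
models, in the sense of Baire category. If the class is injective, the almost sure theory
has an explicit axiomatization, is decidable, and eliminates quantifiers in favour of
references. Otherwise it is many-one equivalent to true arithmetic. It is stable exactly
when the class is both sharp and injective.
\end{abstract}

\section{Introduction}
A basic justification model \cite{Art} assigns to each justification term $t$ a set $t^*$
of formulas, and makes $t\just F$ true when $F\in t^*$. The model is {\em injective} if no
$t^*$ has two members. It is {\em sharp} if $s\cdot t$ justifies $G$ only when, for some
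$F$, the term $s$ justifies $F\to G$ and the term $t$ justifies $F$.

The words ``for some $F$'' are not available in a propositional language. Krupski
\cite{Kru} observed that in an injective model the witness has a name: it is $v_t$, the
formula justified by $t$. With this {\em reference construction} he obtained a decidable
logic $\Jref$ that is complete for sharp injective models. Many other statements about a
model need quantifiers too, for example ``$F$ has a justification'' or ``every justified
formula has an atomic justification''. One reference removed one quantifier. Can references
remove all of them, and what do sharpness and injectivity each contribute?

No effective elimination of this kind works in all models at once, since quantified validity
is $\Pi^1_1$-complete. The answer changes when we discard a meagre set of models. The
topology we use comes from the language of $\Jref$, which can say that a formula is true
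and that a term justifies nothing. Write $\GK$ for the set of quantified sentences that
hold in a comeagre subset of a class $K$. Precise definitions are in Section~\ref{PRE}.

\begin{theo}\label{MAIN}
Let $K$ be the class of basic models defined by any subset of the three properties
``sharp'', ``injective'', ``factive''. Consider sentences with quantifiers over terms and
formulas, where no quantifier occurs inside a justification assertion.
\begin{enumerate}
\item The set of sentences true in all models from $K$ is $\Pi^1_1$-complete.
\item Every sentence or its negation belongs to $\GK$.
\item If $K$ is injective, then $\GK$ is decidable, and every formula is equivalent in
$\GK$ to a quantifier-free one that uses $v$ and the references to the components of a
compound expression.
\item If $K$ is not injective, then $\GK$ is many-one equivalent to true first-order
arithmetic.
\item $\GK$ is stable iff $K$ is sharp and injective.
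\end{enumerate}
\end{theo}

So injectivity is responsible for decidability, and sharpness adds stability. Nothing
propositional is lost by passing to almost all models: we show that $\Jref$ is complete for
almost every single sharp injective model. The elimination of quantifiers also has a
consequence for {\em all} models of an injective class, namely uniform interpolation in the
language with references.

Quantifiers over proofs were studied by Yavorsky \cite{Yav}, who showed that the resulting
provability logics are not recursively axiomatizable, and by Fitting \cite{Fit}, who gave a
calculus with a possible world semantics. Their languages also admit quantifiers inside
justification assertions. Ours does not, because we keep the models of \cite{Art,Kru}, in
which justified formulas are propositional. For propositional quantifiers in provability
logic see \cite{AB}. References that extract parts of a proved formula go back to
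\cite{KruTCS}. We know of no earlier study of the first-order theories of basic models.

The method of extension axioms comes from the zero-one law for finite structures
\cite{Fag}. The closest positive results are Mal'cev's decidability theorem for free term
algebras (\cite{Mal}, see also \cite{CJKS}) and Winkler's theorem on generic expansions by
new symbols (\cite{Win}, see also \cite{Jer,KR}). Our completeness proof follows their
pattern. They do not cover our case directly, since the truth predicate is tied to the term
algebra by the truth tables and by application. For part 4 we run a tree automaton inside a
finite set of hypotheses, an idea borrowed from work on rigid $E$-unification \cite{GV}.
This defines a subterm relation, which is a known source of undecidability \cite{Ven}.

\section{Preliminaries}\label{PRE}
\subsection{Basic justification models (cf. \cite{Art,Kru})}
Fix disjoint countably infinite sets $P^0$ of {\em letters} and $J^0$ of atomic
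justifications. Members of $P^0\cup J^0$ are {\em atoms}. Terms and formulas are given by
$$
\Tm^0 ::= J^0\mid \Tm^0\cdot \Tm^0, \qquad
\Fm^0 ::= \bot\mid P^0\mid \Fm^0\to \Fm^0\mid \Tm^0\just\Fm^0.
$$
Implications associate to the right. For sets of formulas put
$$
S\rhd S'=\{G\mid (F\to G)\in S\mbox{ for some }F\in S'\}.
$$
A {\em basic model} consists of truth values of the letters and of sets
$t^*\subseteq\Fm^0$, $t\in\Tm^0$, such that $s^*\rhd t^*\subseteq(s\cdot t)^*$. We call
$t^*$ the {\em value} of $t$. The formula $t\just F$ is true iff $F\in t^*$, and $\bot,\to$
are classical. The model is {\em sharp} if always $s^*\rhd t^*=(s\cdot t)^*$, {\em
injective} if always $|t^*|\le1$, and {\em factive} if every $t^*$ consists of true
formulas. Throughout, $K$ is one of the eight classes from Theorem \ref{MAIN}. We call $K$
sharp, injective or factive when that property is among those that define it.

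We use two constructions of models.

{\em Completion.} Let truth values of all letters be given, together with $t^*$ for $t$ in
a set $X$ closed under subterms. Put $a^*=\emptyset$ for $a\in J^0\setminus X$ and
$(s\cdot t)^*=s^*\rhd t^*$ for $s\cdot t\notin X$. The operation $\rhd$ preserves the
properties ``has at most one member'' and ``consists of true formulas''. So the result
belongs to $K$ as soon as the terms from $X$ satisfy the requirements of $K$ in it.

{\em Renaming.} Let $\pi$ be an injective sort preserving map from atoms to atoms, and let
$M\in K$. Give $p\pi$ the truth value of $p$, make the other letters true, give $t\pi$ the
value $t^*\pi$, and complete. In the resulting model $M\pi$ the formula $F\pi$ has the
truth value that $F$ has in $M$. Hence $M\pi\in K$.

\subsection{Quantifiers and references}
The language $\LQ$ is the two-sorted first-order language with equality that has term
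variables $x,y,\ldots$, formula variables $p,q,\ldots$, the constant $\bot$, the three
binary {\em constructors} $\to$, $:$, $\cdot$, and a predicate $\T$ on formulas. Its
first-order terms are called {\em expressions}. We write its connectives as
$\neg,\wedge,\vee,\To,\Leftrightarrow$ and keep $\to$ for the constructor.

A basic model is an $\LQ$-structure with domains $\Tm^0$ and $\Fm^0$, where $\T$ is the set
of true formulas. In any $\LQ$-structure we write $F\in t^*$ for $\T(t\just F)$. Notation
such as $t^*=\emptyset$, $t^*=\{F\}$ or $s^*\rhd t^*\subseteq u^*$ abbreviates the
corresponding $\LQ$-formula. An element is {\em compound} if it is a value of a
constructor, and an {\em atom} if it is neither compound nor $\bot$.

In injective models we use seven definable partial unary operations, called {\em
references}. The first is $v$, where $v(t)$ is the member of $t^*$ if there is one. The
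others are the {\em projections}: for each constructor $\circ$ they send $d\circ e$ to $d$
and to $e$, and are undefined elsewhere. A {\em referential formula} is a Boolean
combination of formulas $\T(e)$ and $e=e'$, where $e,e'$ are built from variables and
$\bot$ by constructors and references. Such an atomic formula is false if some
subexpression is undefined. Referential formulas are thus abbreviations of $\LQ$-formulas.

\subsection{Almost all models}
A {\em condition} is a finite set of requirements of the forms ``$F$ is true'' and
``$t^*=\emptyset$'', where $F\in\Fm^0$, $t\in\Tm^0$. We use the same name for a condition
and for the set of models from $K$ that meet it, and take these sets as a base of a
topology on $K$.

This topology is Polish. Indeed, identify a model with its set of true formulas. Then $K$
is a $G_\delta$ subset of $2^{\Fm^0}$, and we have added countably many closed sets to its
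topology \cite[3.11, 13.2, 13.3]{Kec}. A property holds in {\em almost all} models if it
holds on a countable intersection of dense open sets. By the Baire theorem such an
intersection meets every nonempty condition.

\begin{lem}\label{FRESH}
Every nonempty condition $U$ contains a model with infinitely many {\em unused} atoms of
each sort. These atoms occur neither in $U$ nor in a member of any $t^*$, and the unused
letters are true.
\end{lem}
\proof Apply to a model from $U$ a renaming that fixes the atoms occurring in $U$ and omits
infinitely many atoms of each sort from its range. \qed

\begin{lem}[Zero-one law]\label{ZEROONE}
Every $\LQ$-sentence or its negation belongs to $\GK$.
\end{lem}
\proof Sort preserving permutations of atoms act on $K$ by homeomorphisms. The set of
models of a sentence is Borel and invariant. By the topological zero-one law
\cite[8.46]{Kec}, such a set is meagre or comeagre provided that for any nonempty
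conditions $U,U'$ some permutation $\pi$ gives $U\cap U'\pi\ne\emptyset$.

Choose $\pi$ so that $U$ and $U'\pi$ mention no common atom. Split the atoms into two
parts, both infinite in each sort, with the atoms of $U$ in the first part and those of
$U'\pi$ in the second. Rename a model from $U$ into the first part and a model from $U'\pi$
into the second, fixing the atoms of the respective condition. Take the values of the
letters and terms over each part from the corresponding model, and complete. A formula over
one part keeps its truth value, so the result lies in $U\cap U'\pi$. \qed

\section{The quantified theory $\QK$}
In this section and the next one $K$ is injective. The main axiom scheme says that any
coherent finite description of new justifications is realized, even if the description
refers to these justifications themselves.

\begin{defin}\rm
Let $\bar x$ be a list of term variables, and $\bar z$ a list of other variables of either
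sort, the {\em parameters}. A {\em table} consists of a finite set $W\supseteq\bar x$ of
term expressions in $\bar x,\bar z$, each containing a variable from $\bar x$, and of an
entry $V_t$ for each $t\in W$. An entry is $\emptyset$ or $\{F\}$, where $F$ is a formula
expression in $\bar x,\bar z$. Members of $W$ and term parameters are called {\em listed}.
We require that the immediate subterms of members of $W$ are listed, and that $s$ is listed
whenever $s\just G$ occurs in an entry. For a term parameter $z$ we put $V_z=z^*$.
\end{defin}

Let $F$ be a formula expression in which every subformula $s\just G$ has $s$ listed. The
$\LQ$-formula $[F]$ says that $F$ is true according to the table:
$$
[\bot]=\T(\bot),\quad [p]=\T(p),\quad [F\to G]=([F]\To[G]),\quad [s\just G]=(G\in V_s).
$$
Let $\Coh$ be the conjunction of the following formulas:
\begin{itemize}
\item $s=t\To V_s=V_t$, for $s,t\in W$;
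\item $V_s\rhd V_t\subseteq V_{s\cdot t}$, for $s\cdot t\in W$, with equality in place of
inclusion if $K$ is sharp;
\item $[F]$, for every entry $\{F\}$, if $K$ is factive.
\end{itemize}
Let $\Real$ be $\bigwedge_{t\in W}t^*=V_t$. Let $\New$ say that $\bar x$ are pairwise
distinct atoms different from the term parameters. The first-order theory $\QK$ has the
following axioms.

\begin{description}
\item[(Q1)] The constructors are injective; $\bot$, $p\to q$ and $x\just r$ are pairwise
distinct; $z\ne e$ for each compound expression $e$ of the sort of $z$ that contains $z$.
\hfill (Syntax)

\item[(Q2)] $\neg\T(\bot)$; \ $\T(p\to q)\Leftrightarrow(\T(p)\To\T(q))$; \
$x^*\rhd y^*\subseteq(x\cdot y)^*$; and the sentences stating the properties that define
$K$. \hfill (Models)

\item[(Q3)] For each $n$, there are at least $n$ true and at least $n$ false atoms of the
formula sort. \hfill (Letters)

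\item[(Q4)] $\forall\bar z\,\exists\bar x\,(\New\wedge(\Coh\To\Real))$, for each table.
\hfill (Fixed points)
\end{description}

For example, (Q4) yields an $x$ with $x^*=\{x\just\bot\to\bot\}$, a justification of its
own consistency. Induction on $F$ shows that the first two axioms of (Q2) imply
\begin{equation}\label{TRUTH}
\Real\To(\T(F)\Leftrightarrow[F])
\end{equation}
whenever $[F]$ is defined.

\begin{theo}\label{SOUND}
For injective $K$, almost all models from $K$ satisfy $\QK$.
\end{theo}
\proof (Q1) and (Q2) hold in every model from $K$. An instance of (Q3) holds on an open
set. This set is dense, because we may change the truth values of unused letters in a model
from Lemma \ref{FRESH}.

Case (Q4). Fix a table and values $\bar e$ of its parameters. There are countably many such
choices, so it suffices to show that the set $O$ of models in which a suitable $\bar x$
exists is open and dense. In an injective model $t^*=\{F\}$ is equivalent to the truth of
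$t\just F$. Hence fixing finitely many truth values and finitely many sets $t^*$ defines an
open set. For given values of $\bar x$, the formula $\New\wedge(\Coh\To\Real)$ depends only
on such data. So $O$ is open.

Let $U$ be a nonempty condition. Take $M\in U$ from Lemma \ref{FRESH}, and distinct unused
atomic justifications $\bar a$ that do not occur in $\bar e$. Then $\New(\bar a,\bar e)$
holds. If $\Coh(\bar a,\bar e)$ fails in $M$, then $M\in O$.

Otherwise let $X$ consist of the terms without atoms from $\bar a$ and of the terms
$t(\bar a,\bar e)$, $t\in W$. These two groups are disjoint, and $X$ is closed under
subterms. Keep the values of the letters and of the terms of the first group. Give
$t(\bar a,\bar e)$ the value $V_t(\bar a,\bar e)$, which is unambiguous by the first clause
of $\Coh$. Let $M'$ be the completion.

Formulas without atoms from $\bar a$ keep their truth values. Both $\Coh(\bar a,\bar e)$
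and $\Real(\bar a,\bar e)$ hold in $M'$. The terms of the first group satisfy the
requirements of $K$, since they did so in $M$ and their values do not mention $\bar a$. The
terms of the second group satisfy them by $\Coh$ and (\ref{TRUTH}). So $M'\in K$. The
condition $U$ does not mention $\bar a$, hence $M'\in U\cap O$. \qed

\section{Completeness}
\begin{theo}\label{COMPLETE}
Let $K$ be injective. Every $\LQ$-formula is equivalent in $\QK$ to a referential formula
with no new free variables, which can be found effectively. The theory $\QK$ axiomatizes
$\GK$, and $\GK$ is decidable.
\end{theo}

We work with arbitrary models of $\QK$. In such a model an element may have an infinite
decomposition into components. Call a subset {\em closed} if it contains $\bot$ and is
closed under constructors and references. An {\em isomorphism} between closed subsets of
two models is a sort preserving bijection that respects $\bot$, the constructors, $\T$ and
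$\neg\T$. A closed set contains the components of its members and the formulas justified by
its terms. So an isomorphism $h$ also maps atoms to atoms, respects the references and
their domains, and satisfies $h(t)^*=h[t^*]$. Here $h[S]$ is the image of the set $S$.

\begin{lem}[Extension lemma]\label{EXT}
Let $\mA,\mB$ be models of $\QK$, where $\mB$ is $\aleph_1$-saturated. Let $A\subseteq C$
be countable closed subsets of $\mA$, and let $h$ be an isomorphism of $A$ onto a closed
$B\subseteq\mB$. Then $h$ extends to an isomorphism of $C$ onto a closed subset of $\mB$.
\end{lem}
\proof It suffices to find a sort preserving extension $g\colon C\to\mB$ of $h$ such that
\begin{itemize}
\item[(a)] $g$ is injective;
\item[(b)] $g$ commutes with the constructors and maps atoms to atoms;
\item[(c)] $g(t)^*=g[t^*]$ for terms $t$;
\item[(d)] $\T(g(F))$ iff $\T(F)$, for formulas $F$.
\end{itemize}
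Indeed, the image of $g$ is then closed by (b) and (c). Each instance of (a)--(d) is a
first-order statement about finitely many values of $g$, with parameters from $B$. By
saturation we only need to satisfy finitely many instances at a time.

Take a finite $Z\subseteq C\setminus A$ such that $A\cup Z$ contains all elements mentioned
in these instances. Enlarge $Z$ so that
\begin{equation}\label{CLOSURE}
\begin{array}{l}
\mbox{for each term $t\in A\cup Z$ we have $t^*\subseteq A\cup Z$,}\\
\mbox{and if $t^*=\{F\to G\}$ then $F,G\in A\cup Z$.}
\end{array}
\end{equation}
For $t\in A$ this already holds. For $t\in Z$ it requires at most three new formulas and no
new terms, so $Z$ remains finite.

{\em The table.} Call $d\in Z$ {\em inner} if $d=e\circ f$ for a constructor $\circ$ and
some $e,f\in A\cup Z$. Call the other members of $Z$ {\em outer}. We associate an
expression $\hat d$ with each $d\in A\cup Z$. If $d$ is outer or belongs to $A$, then
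$\hat d$ is a variable of its own. If $d=e\circ f$ is inner, then
$\hat d=\hat e\circ\hat f$. This recursion terminates, because $Z$ is finite and a cycle
would contradict (Q1). Different elements receive different expressions.

Let $\bar x$ be the variables of the outer terms. The other variables that we use are
parameters. Put
$$
W=\{\hat t\mid t\in Z\mbox{ is a term}\},\qquad V_{\hat t}=\{\hat F\mid F\in t^*\}.
$$
Since $A$ is closed, every inner element has a component in $Z$. So every member of $W$
contains a variable from $\bar x$. The requirements on listed terms hold by the definition
of $\hat d$, and we have a table.

{\em The map.} Give the parameter $\hat d$, $d\in A$, the value $h(d)$. Give the variables
of the outer formulas distinct atoms outside $B$ as values, each with the truth value of
the corresponding outer formula. This is possible by (Q3) and saturation. Now choose for
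$\bar x$ distinct atoms outside $B$ that satisfy $\Coh\To\Real$. Axiom (Q4) with dummy
parameters allows us to avoid any finite part of $B$, and saturation allows us to avoid all
of it. Let $g(d)$ be the value of $\hat d$.

Property (b) holds on $A\cup Z$, because atoms in $Z$ are outer, and an element of $Z$ with
both components in $A\cup Z$ is inner.

Next, $g(d)\notin B$ for $d\in Z$. For outer $d$ this is our choice. An inner $d$ has a
component in $Z$, and $B$ is closed under projections, so the claim follows by induction.
Suppose that $g(d)=g(d')$ for $d,d'\in Z$. If this element is an atom, then $d,d'$ are
outer and equal. Otherwise they are inner, have the same constructor, and their components
have equal images. Then $d=d'$ by induction. This proves (a) on $A\cup Z$.

{\em Coherence.} For every listed $\hat t$ the value of $V_{\hat t}$ in $\mB$ is $g[t^*]$.
We claim that for all terms $s,t\in A\cup Z$
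\begin{equation}\label{COMMUTE}
g[s^*]\rhd g[t^*]=g[s^*\rhd t^*].
\end{equation}
If $s^*=\emptyset$, both sides are empty. Let $s^*=\{H\}$. If $H$ is not an implication,
neither is $g(H)$: either $H\in A$, or $g(H)$ is an atom, or $g(H)$ is a justification
assertion. Again both sides are empty. If $H=F\to G$, then $g(H)=g(F)\to g(G)$ by
(\ref{CLOSURE}) and (b). Also $g(F)\in g[t^*]$ iff $F\in t^*$, by (a). This gives
(\ref{COMMUTE}).

We also claim that for all formulas $F\in A\cup Z$
\begin{equation}\label{TABLETRUTH}
\mB\models[\hat F]\quad\mbox{iff}\quad\mA\models\T(F).
\end{equation}
If $\hat F$ is a variable, this holds by the choice of its value. For an inner implication
it follows by induction. For an inner $F=t\just G$ the left side says $g(G)\in g[t^*]$,
which by (a) means $G\in t^*$.

Now the first clause of $\Coh$ follows from (a). The second follows from (\ref{COMMUTE})
and the third from (\ref{TABLETRUTH}), because $\mA$ satisfies (Q2). Hence $\Real$ holds in
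$\mB$, which is (c) on $Z$. Finally, (\ref{TRUTH}) and (\ref{TABLETRUTH}) give (d). \qed

\noindent{\it Proof of Theorem \ref{COMPLETE}.} Suppose that tuples $\bar a$ and $\bar b$
in two models of $\QK$ satisfy the same referential formulas. Passing to elementary
extensions, we may assume that both models are $\aleph_1$-saturated. The map
$\bar a\mapsto\bar b$ extends to an isomorphism of the closed sets generated by these
tuples. By Lemma \ref{EXT}, applied in both directions, the isomorphisms between countable
closed subsets form a back-and-forth system. So $\bar a$ and $\bar b$ satisfy the same
$\LQ$-formulas. Referential formulas are closed under Boolean connectives. By compactness,
every formula is therefore equivalent in $\QK$ to a referential one in the same variables.
The axioms are decidable, so it can be found by enumerating proofs.

A variable-free expression with references is undefined or denotes a formula built from
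$\bot$ by $\to$. Hence (Q1) and (Q2) decide all referential sentences, and $\QK$ is
complete. Its consequences lie in $\GK$ by Theorem \ref{SOUND}, and $\GK$ is consistent by
the Baire theorem. So $\QK$ axiomatizes $\GK$. A complete theory with a decidable set of
axioms is decidable. \qed

The first corollary concerns all models from $K$.

\begin{cor}\label{INTERP}
Let $K$ be injective. A referential formula is valid in $K$ iff it is provable in $\QK$.
For every referential $\varphi(\bar y,\bar z)$ one can compute a referential $\psi(\bar z)$
with the following property: for each referential $\chi$ without the variables $\bar y$,
the formula $\varphi\To\chi$ is valid in $K$ iff $\psi\To\chi$ is valid in $K$.
\end{cor}
\proof The universal closure of a valid formula belongs to $\GK$, so it is provable.
Suppose that a referential formula fails at some tuple in some $M\in K$. Its evaluation
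inspects finitely many truth values and sets $t^*$, so it fails on a neighbourhood of $M$.
This neighbourhood contains a model of $\QK$. For the second statement take a referential
equivalent of $\exists\bar y\,\varphi$ and apply the first one. \qed

The language of $\Jref$ has expressions built from variables, $\bot$ and additional formula
symbols $v_t$ by the constructors. An {\em interpretation} in $M$ is a substitution
$\sigma$ into the language of $M$ such that $v_t\sigma$ depends only on $t\sigma$, and
belongs to $(t\sigma)^*$ if that set is nonempty. It is proved in \cite{Kru} that
$\Jref\vdash F$ iff $F$ is true under all interpretations in all sharp injective models.

\begin{cor}
Let $K$ be the class of all sharp injective models. Almost every $M\in K$ has the following
property: for all $F$, \ $\Jref\vdash F$ iff $F$ is true under all interpretations in $M$.
\end{cor}
\proof Obtain $F'$ from $F$ by replacing its symbols $v_{t_1},\ldots,v_{t_n}$ with new
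variables $q_1,\ldots,q_n$. Some interpretation in a given model refutes $F$ iff the
referential formula
$$
\neg\T(F')\wedge\bigwedge_{i,j}(t_i=t_j\To q_i=q_j)\wedge
\bigwedge_i\big(v(t_i)=v(t_i)\To q_i=v(t_i)\big)
$$
is satisfiable in that model. If $\Jref\not\vdash F$, it is satisfiable in some model from
$K$. (A countermodel over other countable sets of atoms can be renamed into ours.) By
Corollary \ref{INTERP} and the completeness of $\QK$, it is then satisfiable in every model
of $\QK$. Apply Theorem \ref{SOUND}. The other direction is the soundness of $\Jref$. \qed

Recall that a complete countable theory is {\em stable} if no formula orders an infinite
sequence of tuples in any of its models. Equivalently, there are at most
$|\mA|^{\aleph_0}$ types of single elements over each infinite model $\mA$.

\begin{cor}\label{STABLE}
For injective $K$, the theory $\GK$ is stable iff $K$ is sharp.
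\end{cor}
\proof Suppose that $K$ is not sharp. Take distinct terms $y_1,\ldots,y_n$ and a set
$I\subseteq\{1,\ldots,n\}$. Consider the table with $V_x=\emptyset$,
$V_{x\cdot y_i}=\{\bot\to\bot\}$ for $i\in I$, and $V_{x\cdot y_i}=\emptyset$ for
$i\notin I$. It satisfies $\Coh$, so (Q4) realizes it. Taking initial segments for $I$ and
applying compactness, we see that the formula $(\bot\to\bot)\in(x\cdot y)^*$ orders an
infinite sequence of pairs.

Suppose that $K$ is sharp. Let $A,B$ be subsets of models of $\QK$ that contain $\bot$ and
are closed under references. Let $g\colon A\to B$ be a bijection that respects sorts,
$\bot$, truth values, the references and their domains. If $d,e\in A$ and
$d\circ e\notin A$, then $g(d)\circ g(e)\notin B$, because $g^{-1}$ respects projections.
Extend $g$ by this pair. All the assumptions on $A,B,g$ persist. Indeed, by sharpness
$(d\cdot e)^*$ is computed from $v(d)$ and $v(e)$ by projections and an equality test. The
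truth value of $d\to e$ is determined by those of $d,e$, and $d\just e$ is true iff
$v(d)=e$. Iterating this step, we extend $g$ to an isomorphism of closed sets. By Theorem
\ref{COMPLETE}, $g$ preserves all formulas.

Thus the type of an element $c$ over a model $\mA$ is determined by its sort and the
following data. For each composition $w$ of references, including the empty one, we record
whether $w(c)$ is defined, whether it is true, which elements $w'(c)$ it equals, and which
element of $\mA$ it equals, if any. There are at most $|\mA|^{\aleph_0}$ possibilities.
\qed

\section{Undecidability}
Theorem \ref{COMPLETE} uses injectivity and disregards a meagre set of models. We show that
decidability is lost if either restriction is dropped.

\begin{theo}\label{ARITH}
If $K$ is not injective, then $\GK$ is many-one equivalent to true first-order arithmetic,
and is unstable.
\end{theo}

The reason is that a term may now justify many unrelated formulas. With unused letters we
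can place a whole tree automaton in the value of one atom without disturbing a given
condition.

For $a\in J^0$ write $\langle u,w\rangle$ for $(a\cdot u)\cdot w$. The {\em $a$-trees} are
the terms built from $a$ by this pairing. We write $s\sqsubseteq t$ when $s$ is a subtree
of $t$, possibly $t$ itself. Call $a$ {\em good} in a model if $a^*$ contains both $F$ and
$F\to F\to F$ for some $F$. Being a good atom is expressible in $\LQ$. Put
$$
\Delta(p,q)=\{p,\ \ p\to p\to p,\ \ q\to p\to q,\ \ p\to q\to q\},
$$
$$
\Sub(x,y,z)\ =\ \forall p\,\forall q\,
\big(\Delta(p,q)\subseteq x^*\wedge q\in y^*\To q\in z^*\big).
$$

\begin{lem}\label{SUB}
Let $K$ be non-injective. In almost all models from $K$ there is a good atom, and for every
good $a$, every $a$-tree $s$ and every term $t$
\begin{equation}\label{SUBEQ}
\Sub(a,s,t)\quad\mbox{iff}\quad t\mbox{ is an $a$-tree and }s\sqsubseteq t.
\end{equation}
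\end{lem}
\proof The models with a good atom form an open set. To see that it is dense, take a model
from Lemma \ref{FRESH} with unused $a$ and $p$. Keep the values of the terms without $a$,
put $a^*=\{p,\,p\to p\to p\}$, and complete.

The right-to-left implication in (\ref{SUBEQ}) holds in every basic model. Indeed, if
$\Delta(p,q)\subseteq a^*$, then all $a$-trees justify $p$. So $q$ passes from a tree $u$
to all trees $\langle u,w\rangle$ and $\langle w,u\rangle$.

For the converse fix $a$, an $a$-tree $s$, a term $t$ for which the right side of
(\ref{SUBEQ}) fails, and a formula $F$. Let $U_0$ be the condition that $a\just F$ and
$a\just(F\to F\to F)$ are true. The models in which $\Sub(a,s,t)$ fails form an open set.
There are countably many choices of $a,s,t,F$, so it suffices to show that this set meets
every nonempty condition $U\subseteq U_0$.

Take $M\in U$ from Lemma \ref{FRESH}. Choose distinct unused letters $p$ and $q_u$ for
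$u\sqsubseteq s$, and write $q$ for $q_s$. Define auxiliary values $r^\circ$ of terms by
$$
a^\circ=\Delta(p,q)\cup\{q_a\}\cup
\{q_u\to q_w\to q_{\langle u,w\rangle}\mid\langle u,w\rangle\sqsubseteq s\},
$$
$b^\circ=\emptyset$ for the other atoms $b$, and
$(r\cdot r')^\circ=r^\circ\rhd (r')^\circ$. Induction on terms gives the following facts.
\begin{itemize}
\item[(i)] If $r^\circ\ne\emptyset$, then $r$ is $a$, $a\cdot u$ or $\langle u,w\rangle$
for some $a$-trees $u,w$. In the second case $r^\circ$ consists of implications between
letters, and in the third case it consists of letters.
\item[(ii)] For each $u\sqsubseteq s$ we have $q_u\in u^\circ$. If $u\ne s$, then
$q_u\in r^\circ$ only for $r=u$, because just one member of $a^\circ$ ends in $q_u$.
\item[(iii)] If $q\in r^\circ$, then $r$ is an $a$-tree and $s\sqsubseteq r$. Indeed, by
(i) and (ii) either $r=s$, or $r=\langle u,w\rangle$ with $q\in u^\circ\cup w^\circ$.
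\end{itemize}
Let $M'$ have the same true letters as $M$, and give each term $r$ the value
$r^*\cup r^\circ$. The members of $r^\circ$ are built by $\to$ from the chosen letters, and
the members of $r^*$ contain none of these letters. Therefore
$$
(r_1^*\cup r_1^\circ)\rhd(r_2^*\cup r_2^\circ)=
(r_1^*\rhd r_2^*)\cup(r_1^\circ\rhd r_2^\circ).
$$
So $M'$ is a basic model, and it is sharp if $M$ is. Formulas without the chosen letters
keep their truth values, and the members of $r^\circ$ are true because the chosen letters
are true. So $M'$ is factive if $M$ is.

Since $M\in U_0$, every $a$-tree $u$ justifies $F$ in $M$, and $a\cdot u$ justifies
$F\to F$. By (i), no empty value has become nonempty. Thus $M'\in U$. By (ii) and (iii),
the letters $p,q$ refute $\Sub(a,s,t)$ in $M'$. \qed

\begin{lem}\label{NONEMPTY}
For non-injective $K$, the set of nonempty conditions is arithmetical.
\end{lem}
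\proof Call a model {\em finitary} if all but finitely many letters are true and it is the
completion of finite values given on a finite set of terms. Truth in it is computable from
these data, so its membership in $K$ and in a condition is arithmetical. It remains to find
a finitary model in a given nonempty condition $U$. Take $M\in U$, and let $\Phi$ be the
set of subformulas of the formulas in $U$. Keep the truth values of the letters from $\Phi$
and make all other letters true.

Suppose that $K$ is not sharp. Give each subterm $t$ of a term occurring in $U$ the value
$t^*\cap\Phi$, and complete. The members of $\Phi$ keep their truth values, and the result
belongs to $U$.

Suppose that $K$ is sharp. For each $t\just F\in\Phi$ that is true in $M$, label the syntax
tree of $t$ from the root down. The root gets $F$. If a node $s\cdot u$ has the label $G$,
then $s$ gets $p\to G$ and $u$ gets $p$, for a new letter $p\notin\Phi$. By the sharpness
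of $M$ we can choose, in the same order, a substitution $\rho$ for the new letters such
that each node with a label $G$ justifies $G\rho$ in $M$. Give every atom the set of labels
of its occurrences, and complete.

By induction, if a term justifies $G$ in the new model, then it justifies $G\rho$ in $M$.
So empty values remain empty, and false justification assertions from $\Phi$ remain false.
The true ones remain true by the labelling. Hence all members of $\Phi$ keep their truth
values. Every label has the form $p_1\to\ldots\to p_k\to G$, where $G$ is a new letter or a
member of $\Phi$ justified in $M$. So the new model is factive if $M$ is, and it belongs to
$U$. \qed

\noindent{\it Proof of Theorem \ref{ARITH}.} Take a model with the properties from Lemma
\ref{SUB} and a good atom $a$ in it. The formula $\Sub(a,a,z)$ defines the $a$-trees, and
$\Sub(a,y,z)$ defines $\sqsubseteq$ on them. Represent $0$ by $a$ and $n+1$ by
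$\langle a,n\rangle$. These numerals are definable: they are the trees in which every
subtree other than $a$ has the form $\langle a,w\rangle$. They are linearly ordered by
$\sqsubseteq$, so $\GK$ is unstable.

Code a triple of numerals $(i,j,k)$ by $\langle\langle\langle a,i\rangle,j\rangle,k\rangle$.
For a tree $w$, let $R_w$ be the finite set of triples whose codes are subtrees of $w$.
Every finite set of triples has this form. Indeed, if its codes are $c_1,\ldots,c_m$, take
$$
w=\langle c_1,\langle c_2,\ldots\langle c_m,a\rangle\ldots\rangle\rangle.
$$
The leftmost branch of a code has length $3$. In a subtree of $w$ other than
$c_1,\ldots,c_m$ it has length $4$ or at most $2$.

So we can quantify over finite ternary relations on numerals. Now $i+j=k$ iff $(i,j,k)$
belongs to a finite relation $R$ whose every member is either $(m,0,m)$, or $(m,n+1,l+1)$
with $(m,n,l)\in R$. Multiplication is defined in the same way, with $(m,0,0)$ and
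$(m,n+1,l+m)$. This translates an arithmetical sentence $\alpha$ into a formula
$\alpha'(x)$. The sentence $\alpha$ is true iff ``some good atom $x$ satisfies
$\alpha'(x)$'' belongs to $\GK$.

For the converse reduction we use the usual definability of forcing. Let $U$ be a nonempty
condition and $\varphi$ a sentence with parameters from $\Tm^0\cup\Fm^0$. Write
$U\Vdash\varphi$ if $\varphi$ holds in almost all models from $U$. An equality is forced
iff its sides coincide. We have $U\Vdash\T(F)$ iff adding ``$F\to\bot$ is true'' makes $U$
empty. The relation $\Vdash$ commutes with $\wedge$ and with $\forall$, as the domains are
countable. Since Borel sets have the Baire property, $U\Vdash\neg\varphi$ iff no nonempty
condition obtained by adding requirements to $U$ forces $\varphi$. By Lemma \ref{NONEMPTY},
these clauses effectively turn ``$\varphi\in\GK$'' into an arithmetical sentence. \qed

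\begin{theo}\label{VALID}
For each of the eight classes $K$, the set of $\LQ$-sentences true in all models from $K$
is $\Pi^1_1$-complete.
\end{theo}
\proof Membership in $K$ and satisfaction of a given sentence are arithmetical properties
of the set of true formulas. This gives the upper bound.

Let $R(p)$ be $\exists x\,((\bot\to p)\in x^*)$. Every $S\subseteq\Fm^0$ is defined by $R$
in some model from $K$. To get one, give each $F\in S$ its own atom with the value
$\{\bot\to F\}$, and complete. All applications get the empty value, and the model is
sharp, injective and factive.

Put $\bar0=\bot$ and $\overline{n+1}=\bot\to\bar n$. Define
$$
\begin{array}{ll}
N(p)=R(\bar0\to p),\qquad & \mathit{Add}(p,q,r)=R(\bar2\to p\to q\to r),\\
X(p)=R(\bar1\to p), & \mathit{Mul}(p,q,r)=R(\bar3\to p\to q\to r).
\end{array}
$$
These four predicates can be prescribed independently. Let $\delta$ say that
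$$
\forall p\,\big(N(p)\Leftrightarrow p=\bot\vee\exists q\,(N(q)\wedge p=(\bot\to q))\big)
$$
and that $\mathit{Add},\mathit{Mul}$ are graphs of operations on $N$ that satisfy the
recursion equations for $+$ and $\times$. Formulas are finite, so in a basic model $\delta$
forces $N$ to be $\{\bar n\mid n\ge0\}$ with the standard operations. It leaves $X$
arbitrary. Thus, for first-order arithmetical $\alpha(X)$, the statement
$\forall X\alpha(X)$ is true iff the implication from $\delta$ to the translation of
$\alpha$ is valid in $K$. The true statements of this form are a $\Pi^1_1$-complete set.
\qed

\noindent{\it Proof of Theorem \ref{MAIN}.} Parts 1--4 are Theorem \ref{VALID}, Lemma
\ref{ZEROONE}, Theorem \ref{COMPLETE} and Theorem \ref{ARITH}. Part 5 follows from
Corollary \ref{STABLE} and Theorem \ref{ARITH}. \qed

{\bf Comment.} As in \cite{Kru}, application is the only operation on justifications and no
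constant specification is imposed. We make no claim about models with an infinite constant
specification, or about languages in which justified formulas contain quantifiers. The
decision procedure of Theorem \ref{COMPLETE} is a proof search, and we have not estimated
its complexity.

\end{document}
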